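# Downsian Competition behind a Cordon Sanitaire

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how mainstream parties compete when they exclude the extremes, and how many of them can sustain the exclusion. Voters are uniform on the unit interval, an extreme party is fixed at each endpoint, and $n$ mainstream parties maximize their Myerson values. Parties are linked when their platforms differ by at most $d$. For $n\ge3$ and $d<1/(3n)$, I characterize all pure-strategy equilibria, symmetric or not, in which a government can form. In each of them, the extremes are excluded and every mainstream party has a veto. For $n\ge4$, the platforms form a chain of length at least $2nd/3$, which can lie anywhere except near the endpoints. For $n\ge4$, a pure-strategy equilibrium with a government and a cordon sanitaire exists whenever $d<1/(2n)$. None exists if $n$ is large and $d\ge(\ln n)^9/n$. Thus, up to a logarithmic factor, the largest number of parties that can sustain a cordon is $1/d$.

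**Keywords:** Downsian competition; Myerson value; cordon sanitaire; veto player; fragmentation

**JEL classification codes:** D72; C71; C72

## 1 Introduction

In the Downsian tradition, a party chooses its platform to attract votes (Downs, 1957). In a parliament, the platform also decides which partners the party can work with. This consideration matters most when some parties are kept out of government. Their seats still count toward the total, so the remaining parties must find a majority among themselves.

Such a *cordon sanitaire* is a familiar feature of European politics (Axelsen, 2024; Backlund, 2023). Kishishita (2026) derives it from platform choice. In his model, ideologically close parties can communicate, and each party maximizes its Myerson value. With two mainstream parties and two fixed extreme parties, every symmetric equilibrium links the mainstream parties to each other and to neither extreme. The political mainstream, however, often contains more than two parties. What happens to the cordon, and to the distribution of power behind it, as the mainstream fragments?

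I answer this question in the same model with $n\ge3$ mainstream parties. Voters are uniformly distributed, and two parties are linked when their policy distance is at most $d$. I consider pure-strategy equilibria in which a government can form, and I do not impose symmetry.

First, if $d<1/(3n)$, the cordon arises in every such equilibrium, and it turns majority rule into unanimity. Each mainstream party has a veto and obtains exactly $1/n$, however few seats it holds.

Second, I characterize the platforms for the same range of $d$. With $n\ge4$, they form a chain in which each inner party is the only bridge between its neighbors. The chain has length at least $2nd/3$, but its location is almost unrestricted. In particular, every policy in $[0,1]$ is a limit of equilibrium platforms as $d\to0$.

Third, the cordon has a limited capacity. For $n\ge4$, it can be sustained whenever $n<1/(2d)$. For large $n$, no pure-strategy equilibrium with a government sustains it once $nd\ge(\ln n)^9$. The latter result rules out all arrangements of platforms, and not only chains. More restrictive communication therefore allows a *larger* number of parties to govern together against the extremes.

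As an extension, I show that the same chains arise for small $d$ under nonuniform electorates, near any policy at which the mainstream bloc wins a strict majority and no lone challenger reaches one half.

**Related literature.** The closest study is Kishishita (2026), from which I take the model. He characterizes symmetric equilibria with two to four strategic parties, and with two strategic and two extreme parties. He leaves larger systems open because of the role of mediators. In the present setting, mediators are what supports equilibrium.

Second, the paper is related to work on government formation and platforms. Austen-Smith and Banks (1988) study three parties, and Schuijren (2020) adds an extreme party to a model of that kind. Rivière (2003) obtains moderation from minimal-range coalitions. The idea that ideological connectedness can require arithmetically superfluous partners goes back to Axelrod (1970). Here, parties choose their platforms so as to become such partners.

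Third, Napel, Nohn and Alonso-Meijide (2012), Benati and Vittucci Marzetti (2021), and van den Brink et al. (2023) measure voting power on a given graph. Goyal and Vega-Redondo (2007) study how players form links to earn rents as essential intermediaries. A similar motive operates below, but a single choice determines both a party's links and its seats.

## 2 Model

### 2.1 Electoral Competition

There are $n\ge3$ mainstream parties, $M=\{1,\dots,n\}$, and two extreme parties, $A$ and $B$, fixed at $0$ and $1$. Let $N=M\cup\{A,B\}$. The mainstream parties simultaneously choose platforms $x_i\in[0,1]$.

Voters are uniform on $[0,1]$ and support the nearest party. Parties at the same position split their voters equally. Party $i$'s share of votes and seats is $m_i$, and coalition $S$ *holds* $m(S)=\sum_{i\in S}m_i$.

I label the parties so that $x_1\le\dots\le x_n$, and write $\delta_i=x_{i+1}-x_i$ and $W=x_n-x_1$.

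### 2.2 Communication Network and the Myerson Value

Fix $d\in(0,1/2)$. Two parties are linked if their distance is at most $d$. Let $q(m)$ equal $1$, $1/2$, or $0$ according as $m$ is above, equal to, or below $1/2$. The value of a coalition $S$ is
$$v(S)=\sum_{C}q(m(C)),$$
where $C$ ranges over the components of the network restricted to $S$. Party $i$'s payoff $\mu_i$ is its Myerson value (Myerson, 1977): its expected marginal contribution to $v$ when the parties arrive in uniformly random order. The game $v$ is monotone, and $\sum_{i\in N}\mu_i=v(N)\le1$.

A profile is *governable* if $v(N)>0$. In a governable profile, $i$ is a *veto party* if $v(N\setminus\{i\})=0$. A profile is *unanimous* if $v(S)=1$ when $M\subseteq S$ and $v(S)=0$ otherwise. Each mainstream party then obtains $1/n$.

**Example.** Let $n=4$, $d=0.05$, and $x=(0.20,0.25,0.30,0.35)$. The mainstream shares are $(0.125,0.05,0.05,0.35)$, which sum to $0.575$. Without party 1 or party 4, the others lack a majority. Without party 2 or party 3, they have a majority but are disconnected. Thus, the profile is unanimous.

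### 2.3 Equilibrium Concept

An equilibrium is a pure-strategy Nash equilibrium among the mainstream parties. I study only governable equilibria. A profile has a *cordon* if $d<x_1$ and $x_n<1-d$, so that no mainstream party is linked to an extreme party. A *cordon equilibrium* is a governable equilibrium with a cordon. Deviations that break the cordon are allowed.

## 3 Equilibrium

I consider in turn three, four or more, and many mainstream parties. All proofs are in the Appendix.

### 3.1 Three Mainstream Parties

**Proposition 1.** *Let $n=3$ and $d<1/9$. A profile is a governable equilibrium if and only if it has a cordon and $\delta_1,\delta_2\in\{0,d\}$ are not both zero. Every such equilibrium is unanimous.*

The intuition for unanimity applies to every $n$. The extremes absorb almost half of the seats. A party that moves just outside one end of the mainstream bloc collects the voters on that flank, and for at least one of the two ends, the bloc then has no majority without it. Hence, a party without a veto can acquire one, and a veto is worth at least $1/n$. Since there is only one unit of power to divide, every party obtains exactly $1/n$.

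### 3.2 Four or More Mainstream Parties

For $n\ge4$, call a profile a *chain* if it satisfies the following conditions:

- **(C1)** $\delta_i\le d$ for all $i$, and $\delta_1=\delta_2=\delta_{n-2}=\delta_{n-1}=d$.
- **(C2)** $x_{i+3}-x_i>2d$ for $1\le i\le n-3$.
- **(C3)** $x_1>W-d$ and $1-x_n>W-d$.

**Proposition 2.** *Let $n\ge4$.*

*(i) Every chain is a unanimous cordon equilibrium and has $W\ge\lceil 2n/3\rceil d$. A chain exists if and only if $d<1/(3\lceil2n/3\rceil-2)$. In particular, one exists if $d<1/(2n)$.*

*(ii) If $d<1/(3n)$, every governable equilibrium is a chain. For any $d$, every cordon equilibrium with $W<1/3$ is a chain.*

A party that already has a veto can gain only by destroying another party's veto. The first two conditions prevent this. Under (C1), a party that moves just beyond an end of the remaining bloc must communicate through the party it has passed. Under (C2), no inner party can bypass a neighbor while keeping the bloc connected. Condition (C3) makes the seats of both end parties necessary.

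The resulting government is oversized. Each inner party holds at most $d$, while the government's margin over one half is $W/2>d$. Together, the inner parties hold only $W-d$ of the seats, but they receive the fraction $(n-2)/n$ of the power.

Without extreme parties, the symmetric four-party equilibrium consists of two pairs at distance $d$ around the median (Kishishita, 2026, Proposition 3). With them, and for $d<1/12$, the four platforms are equally spaced and span $3d$. Moreover, only (C3) restricts their location. The example above is an equilibrium even though all mainstream parties lie to the left of the median.

### 3.3 Many Mainstream Parties

Chains cease to exist when $n$ is about $1/(2d)$. This leaves open whether some other arrangement, with crowded positions and unequal power, could keep the cordon in place. The next proposition shows that no arrangement can do much better.

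**Proposition 3.** *There is an absolute constant $n_0$ such that no cordon equilibrium exists if $n\ge n_0$ and $d\ge(\ln n)^9/n$.*

Let $n^*(d)$ be the largest $n$ for which a cordon equilibrium exists. Propositions 2 and 3 give, for an absolute constant $c$ and all $d<1/8$,
$$\frac1{2d}-1\ \le\ n^*(d)\ \le\ \frac cd\left(\ln\frac1d\right)^9 .$$

To see the logic, suppose that $n$ is far above $1/d$. Most parties are then small and have many close neighbors, so they are rarely needed as bridges. They matter only when a coalition is very close to one half. A cordon, however, leaves a wide gap between the mainstream and the extreme right. A small party can move into the first sizable gap to the right of the median. There it remains well connected and wins many more seats. The proof shows that this move is profitable on average over the small parties.

### 3.4 Extension: Nonuniform Electorates

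Let voters have a continuous, strictly increasing distribution function $F$ on $[0,1]$. For $z\in(0,1)$, define
$$h(z)=F\!\left(\tfrac{1+z}2\right)-F\!\left(\tfrac z2\right),$$
$$\sigma(z)=\max\left\{\max_{y\in[0,z]}\left[F\!\left(\tfrac{y+z}2\right)-F\!\left(\tfrac y2\right)\right],\ \max_{y\in[z,1]}\left[F\!\left(\tfrac{1+y}2\right)-F\!\left(\tfrac{y+z}2\right)\right]\right\}.$$
Thus, $h(z)$ is the share of a bloc located at $z$, and $\sigma(z)$ is the supremum of the shares that a lone challenger can win against it.

**Proposition 4.** *Fix $n\ge4$, $F$, and $z\in(0,1)$. There is $\rho>0$ such that the following holds whenever $d<\rho$ and all mainstream platforms are within $\rho$ of $z$.*

*(i) Suppose that $\sigma(z)<1/2<h(z)$. A profile with $W>0$ is a governable equilibrium if and only if it satisfies (C1) and (C2). Every such equilibrium is unanimous.*

*(ii) If $\sigma(z)>1/2$ or $h(z)<1/2$, there is no equilibrium with $v(M)>0$.*

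The inequality $\sigma<1/2$ always holds at the median. Hence, if a bloc at the median wins a strict majority, a whole interval of policies consists of limits of equilibria. The uniform electorate is the boundary case $h\equiv1/2$.

## 4 Concluding Remarks

This paper studies competition for the Myerson value among mainstream parties that face two extreme parties. With uniform voters and $d<1/(3n)$, every governable equilibrium excludes the extremes and gives each mainstream party a veto. The largest number of parties that can sustain the cordon is $1/d$ up to a logarithmic factor.

Several questions remain. First, I have not classified all equilibria for $d$ between $1/(3n)$ and $(\ln n)^9/n$. If every cordon equilibrium with $n\ge4$ is a chain, then Proposition 2(i) gives the exact capacity. Second, Proposition 3 does not say what replaces the cordon, and pure-strategy equilibria might fail to exist. Third, mixed strategies and strategic voting are outside the present analysis.

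## Appendix A. Omitted Proofs

### A.1 Preliminaries

Parties keep their labels after a deviation, and $\varepsilon>0$ is always sufficiently small. A mainstream party is *interior* if it lies strictly between the lowest and highest mainstream positions. When $M$ is connected, $j$ is a *cut party* if $M\setminus\{j\}$ is disconnected.

**Lemma 1.** *Let $i$ be a veto party.*

*(a) $\mu_i\ge\mu_j$ for every $j$, strictly if $j$ is not a veto party.*

*(b) If $v(T)=1$, then $\mu_i\ge1/|T|$, strictly if $T$ contains a party without a veto.*

*Proof.* The difference $\mu_i-\mu_j$ is a combination, with positive coefficients, of $v(S\cup\{i\})-v(S\cup\{j\})$ over $S\subseteq N\setminus\{i,j\}$. The second term is always zero, which gives (a).

For (b), party $i$ belongs to $T$ and contributes $1$ whenever it is last among $T$. If $j\in T$ has no veto, then $i$ also makes a positive contribution to $N\setminus\{i,j\}$. ∎

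**Lemma 2.** *Suppose that $M$ is connected and $0<W<1$. Then $v(M)=1$, and every interior veto party is a cut party.*

*Proof.* The parties located in $[x_1,x_n]$ hold $(1+W)/2$. They include at most one extreme party, which then shares its position and holds at most $W/4$. Hence, $m(M)>1/2$.

An interior party holds at most $W/2$. If it is not a cut party, the other parties in $[x_1,x_n]$ are connected and hold at least $1/2$, so it has no veto. ∎

The two lemmas yield the following rule.

**(R)** Suppose that, after a deviation, $M$ is connected with $0<W<1$ and the deviator has a veto. Then it obtains at least $1/n$. It obtains strictly more if some interior party is not a cut party.

I often apply (R) when the deviator stops at distance $\varepsilon$ beyond a party $j$, which becomes interior. Party $j$ is a cut party for all small $\varepsilon$ only if its next neighbor in the order, on the other side, is at distance exactly $d$.

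Call a profile *narrow* if every component spans an interval of length less than $1/3$. Every profile is narrow if $d<1/(3n)$: no component contains both extremes, so each spans at most $nd$. A profile with a cordon and $W<1/3$ is also narrow.

Let $K$ be a component of a narrow profile with $m(K)\ge1/2$, spanning $[a,b]$. Reflecting the policy space if necessary, assume $a+b\le1$. Then $B\notin K$ and
$$b-\frac a2=\frac{a+b}4+\frac{3(b-a)}4<\frac12 .$$
This gives a second rule.

**(V)** Suppose that party $i$ is at $y\le b+\varepsilon$, possibly after a deviation. Suppose that its component holds more than $1/2$ and that all other members are parties of $K$ to the left of $y$. Then $i$ has a veto.

Indeed, those other members receive only voters in $[a/2,y]$, and the parties outside the component hold less than $1/2$.

**Lemma 3.** *In a narrow governable equilibrium, $M$ is connected, $W>0$, and $\mu_i=1/n$ for all $i\in M$.*

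*Proof.* **Step 1.** Suppose that $W=0$. The parties at the common position hold exactly $1/2$, so we may take $K\supseteq M$. Since $v(M)\le1/2$, either $v(N)<1$ or an extreme party has a positive payoff. By symmetry, each mainstream party obtains less than $1/n$. Moving to $b+\varepsilon$ yields at least $1/n$ by Lemma 2, (V), and (R). Hence, $W>0$.

**Step 2.** Let $i\in M$ have no veto. Then $N\setminus\{i\}$ has a component $C$ with $m(C)\ge1/2$. Take $K\supseteq C$, oriented as above, and let $i$ move $\varepsilon$ beyond the rightmost position of $C$.

Its new component $T=C\cup\{i\}$ holds strictly more than $C$ did, so $i$ has a veto by (V). If $|T|\le n$, Lemma 1(b) gives $i$ at least $1/n$. Otherwise $T=M\cup\{A\}$, so $M$ is connected and (R) gives the same bound. Thus, in equilibrium, a mainstream party without a veto obtains at least $1/n$.

**Step 3.** If all mainstream parties have a veto, they lie in one component. Then $M$ is connected, and the profile is unanimous by Lemma 2.

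Otherwise, Step 2 and Lemma 1(a) give every mainstream party at least $1/n$. Hence, each obtains exactly $1/n$, and the extremes obtain zero. Every mainstream party therefore lies in a component of positive value. If there were two such components, each would hold exactly $1/2$, and $A$ would be indispensable to one of them. This contradicts $\mu_A=0$. Thus, $M$ is connected. ∎

In a narrow governable equilibrium, I henceforth take $K\supseteq M$ with $a+b\le1$. Then $b=x_n$ and $x_1+x_n\le1$.

**Lemma 4.** *Consider a narrow governable equilibrium, so oriented, with $x_2<x_n$. Then $\delta_{n-1}=d$, the profile is unanimous and has a cordon, and*
$$x_n<x_1+x_2,\qquad x_{n-1}+x_n<1+x_1.\tag{1}$$
*If also $x_1<x_{n-1}$, then $\delta_1=d$.*

*Proof.* Let party 1 move to $x_n+\varepsilon$. It has a veto by (V), and party $n$ becomes interior. By (R), $\delta_{n-1}=d$.

Thus, party $n$ is alone at $b$ in the original profile and has a veto by (V). Since mainstream payoffs are equal, Lemma 1(a) gives every mainstream party a veto. The profile is therefore unanimous.

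If $x_1<x_2$, the connected coalition $M\setminus\{1\}$ holds $(1+x_n-x_1-x_2)/2$, which must be below $1/2$. If $x_1=x_2$, party 1 holds at most $x_n/4$, and its veto requires $x_n/4>W/2$, that is, $x_n<2x_1$. Either way, the first inequality in (1) holds. The veto of party $n$ gives the second. Furthermore,
$$1-x_n\ge x_1>x_n-x_2\ge d,$$
so there is a cordon.

Finally, suppose that $x_1<x_{n-1}$, and let party $n$ move to $x_1-\varepsilon$. The other mainstream parties hold $(1+x_{n-1}-2x_1+\varepsilon)/2$. This is below $1/2$ because $x_{n-1}=x_n-d<x_1+x_2-d\le2x_1$. Hence, the deviator has a veto, party 1 is interior, and (R) gives $\delta_1=d$. ∎

The remaining preliminaries hold for any $F$. Let $S_t$ contain each party independently with probability $t$, and define
$$I_i(t)=E\big[v(S_t\cup\{i\})-v(S_t\setminus\{i\})\big].$$
By Owen (1972), $\mu_i=\int_0^1I_i(t)\,dt$ and $\sum_iI_i(t)=\frac{\partial}{\partial t}E[v(S_t)]$.

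**Lemma 5.** *(a) Suppose that an additional party enters at the position of party $j$. Its expected marginal contribution at $t$ is at least $\min\{t,1-t\}I_j(t)$, where $I_j$ is computed before entry.*

*(b) In a cordon equilibrium with $v(M)>0$, $M$ is connected.*

*Proof.* (a) Suppose that $c$ parties initially occupy the position, and fix the set of parties present elsewhere. Let $\psi(\theta)$ be the coalition's value when a fraction $\theta$ of the parties at this position joins. One nondecreasing function $\psi$ on $[0,1]$ describes the value both before and after entry.

Put $\Delta_r=\psi(\frac{r+1}{c+1})-\psi(\frac r{c+1})$, and let $r$ be binomial with parameters $c-1$ and $t$. The entrant contributes $E[(1-t)\Delta_r+t\Delta_{r+1}]$. Before entry, party $j$ contributes
$$E\left[\psi\!\left(\tfrac{r+1}c\right)-\psi\!\left(\tfrac rc\right)\right]\le E[\Delta_r+\Delta_{r+1}].$$

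(b) Let $C\subseteq M$ be a component holding at least $1/2$. Since $m_A>0$, any $i\in M\setminus C$ lies in a component holding less than $1/2$ and obtains zero. When $i$ is deleted, $C$ still holds at least $1/2$, so some $j\in C$ has a positive payoff. By (a), party $i$ gains by moving to $x_j$. ∎

### A.2 Proof of Proposition 1

**Step 1: Necessity.** The profile is narrow, so Lemma 3 applies. If $x_2<x_3$, Lemma 4 gives a cordon, $\delta_2=d$, and $\delta_1\in\{0,d\}$.

Suppose that $x_1<x_2=x_3$. The move of party 3 to $x_2+\varepsilon$ gives $\delta_1=d$ by (V) and (R). If $x_1\le d$, let party 3 move to $x_2+d\le3d$. The parties to its left hold less than $1/2$, so it has a veto. The coalition $\{2,3\}$ holds $(1+d-x_1)/2\ge1/2$, so party 1 has none. By Lemma 1(b), the deviation is profitable. Hence, $1-x_3\ge x_1>d$.

**Step 2: Sufficiency.** Fix a party $i$. The other two are at $p\le p'$ in $(d,1-d)$, with $p'-p\in\{0,d,2d\}$. Let $i$ be at any $y$. I claim that every connected coalition that contains $i$ but omits another mainstream party holds less than $1/2$.

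*Case 1: The coalition contains an extreme party, say $A$.* Then $y\le d$, and $B$ is not a member. The coalition $\{A,i\}$ holds $(y+p)/2<1/2$. A third member must be at $p\le2d$. The coalition then holds $(p+p')/2\le3d$ if $p<p'$, and at most $3d/2+1/4$ if $p=p'$. Both bounds are below $1/2$.

*Case 2: It contains no extreme party.* Party $i$ alone holds less than $1/2$. By reflection, suppose that its partner is at $p$, so $|y-p|\le d$. If $p'>\max\{y,p\}$, the pair holds $(p'+|y-p|)/2<1/2$.

Otherwise, the omitted party shares a position $z\in(d,1-d)$ with one member of the pair. If all three parties coincide, the pair holds $1/3$. If not, we may reflect so that the other member is at $z-e$ with $0<e\le d$. The pair then holds $z/2+(1-z+e)/4<1/2$.

This proves the claim. Hence, $i$ contributes only when both other mainstream parties precede it, and it obtains at most $1/3$. Taking $y=x_i$ and using Lemma 2 shows that the original profile is unanimous. ∎

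### A.3 Proof of Proposition 2

Under (C1), condition (C3) is equivalent to (1).

**Step 1: Part (ii).** The equilibrium is narrow. If $x_2=x_n$, at least three parties are at $x_n$. One of them can move to $x_n+\varepsilon$, leaving two interior parties at the same position. This is profitable by (V) and (R). Thus, $x_2<x_n$, and Lemma 4 applies.

Let party 1 move to $x_2-\varepsilon$. It has a veto because $x_n<2x_2$, so (R) gives $\delta_2=d$. Then $x_1<x_{n-1}$, and Lemma 4 gives $\delta_1=d$. The move of party $n$ to $x_{n-1}+\varepsilon$ gives $\delta_{n-2}=d$ by (V) and (R). Hence, (C1) and (C3) hold. By Lemma 2, parties $2,\dots,n-1$ are cut parties.

Suppose that $x_{i+3}-x_i\le2d$. Let party $i+1$ move to $y=x_i+d$, which is below $x_{i+2}$. It is now linked to both $i$ and $i+3$, so $i+2$ is no longer a cut party. The deviator remains a cut party. Its removal leaves two pieces holding
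$$\frac{x_i+y-x_1}2\quad\text{and}\quad\frac{1+x_n-y-x_{i+2}}2,$$
both below $1/2$ by (1). It therefore has a veto and gains by (R). Thus, (C2) holds.

**Step 2: Width and existence.** Only the gaps $\delta_3,\dots,\delta_{n-3}$ can be shorter than $d$. They can be divided into $\lfloor(n-3)/3\rfloor$ groups of at most three consecutive gaps. By (C2), the total shortfall in each group is less than $d$. Hence,
$$W\ge\big(n-1-\lfloor(n-3)/3\rfloor\big)d=\lceil2n/3\rceil d.$$
Setting the gaps $\delta_3,\delta_6,\dots$ with index at most $n-3$ equal to $\varepsilon$, and all others equal to $d$, approaches this bound. A profile of width $W$ can be placed so as to satisfy (C3) if and only if $3W-2d<1$. This proves the existence claim.

**Step 3: Chains are equilibria.** By (C1) and (C2), $\delta_i+\delta_{i+1}>d$, so the network on $M$ is a path. Since $W\ge3d$, (C3) gives $x_1>2d$ and $1-x_n>2d$. Every connected proper subset of $M$ omits party 1 or party $n$, and so holds less than $1/2$ by (1). By Lemma 2, the profile is unanimous.

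Let party $i$ move to $y$. Suppose first that it is linked to no mainstream party. If it is isolated, it holds less than $1/2$. If it is linked to an extreme party, say $A$, the two hold at most $(d+x_2)/2<1/2$. It obtains zero either way. We may therefore assume that it is linked to a mainstream party, and hence to no extreme party.

*Case 1: $1<i<n$.* The other mainstream parties form two pieces. Suppose that $i$ is linked to both. Then $x_{i+1}-d\le y\le x_{i-1}+d$, and (C2) implies that the network is still a path. By (C1), the positions $x_1,x_2,x_{n-1},x_n$ are unchanged. The profile remains unanimous.

If $i$ is linked to only one piece, say the right one, its component holds at most
$$\frac{1+x_n+d-x_{i-1}-x_{i+1}}2\le\frac{1+x_n-x_1-x_2}2<\frac12 ,$$
and it obtains zero.

*Case 2: $i=1$.* The case $i=n$ is symmetric. We have $x_1\le y\le x_n+d$.

(a) If $y<x_2$, the network is still a path and (1) still holds. The profile remains unanimous.

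(b) If $y>x_n$, the network is a path from party 2 to party 1. The coalition $M\setminus\{2\}$ holds $(1+y-x_2-x_3)/2<1/2$. Thus, a connected coalition of positive value that contains party 1 contains all of $M$. Party 1 obtains at most $1/n$.

(c) Suppose that $x_2\le y\le x_n$. By (1), both $(1+x_n)/2-x_2$ and $x_n-x_2/2$ are below $1/2$. Hence, a connected coalition of positive value has members at both $x_2$ and $x_n$. It can omit a party $j$ with $2<j<n$ only if $y$ lies strictly between $x_{j-1}$ and $x_{j+1}$ and within $d$ of both. By (C2), at most one $j$ has this property.

If $y\in\{x_2,x_n\}$, no such $j$ exists. All mainstream parties other than the two at $y$ have a veto. By symmetry and Lemma 1(a), party 1 has the lowest mainstream payoff, which is at most $1/n$.

If $x_2<y<x_n$, party 1 holds at most $d/2$, while $M$ holds at least $1/2+d$. Thus, $v(M\setminus\{1\})=1$. Party 1 can contribute only when its mainstream predecessors are exactly $M\setminus\{1,j\}$. It obtains at most $1/(n(n-1))$.

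No deviation yields more than $1/n$. ∎

### A.4 Proof of Proposition 3

Suppose that $x$ is a cordon equilibrium with $nd\ge(\ln n)^9$ and $n$ large. The extremes never contribute, so I consider only subsets of $M$. By Lemma 5(b), $M$ is connected. If $W<1/3$, Proposition 2 would give $W\ge2nd/3>1$. Hence, $W\ge1/3$ and
$$2/3\le m(M)<1-d.$$

Let
$$k=\lceil(\ln n)^2\rceil,\qquad\omega=\frac d{8k},\qquad\eta=\frac\omega{4k},\qquad s=1-t.$$
Note that $nd/k^4\to\infty$. Implied constants are absolute. I write $\nu$ for any *negligible* quantity, meaning one that is uniformly $O(n^{-c})$ for every fixed $c$.

I use two standard inequalities. By the Chernoff bound, a binomial variable $X$ with mean $\lambda$ satisfies $\Pr(|X-\lambda|>\gamma\lambda)\le2e^{-\gamma^2\lambda/3}$ for $0<\gamma\le1$. By Harris (1960), two nondecreasing functions of independent binary variables have nonnegative covariance.

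Call party $i$ *small* if
$$m_i\le\eta,\qquad k<i\le n-k,\qquad x_{i+k}-x_{i-k}\le d.$$
The differences $x_{i+k}-x_{i-k}$ sum to at most $2k$. Thus, at most $1/\eta+2k+2k/d=O(k^2/d)$ parties are not small, and at least $n/2$ are small. Let $\Pi$ be the total payoff of the small parties.

Let $Q(S)$ be the largest share held by a component of $S$, so that $v(S)=q(Q(S))$. Call $S$ *dense* if it contains at least one of every $k$ consecutive parties. Adding a small party to a dense set enlarges one component and merges none, because its nearest members on the two sides are already linked. Hence, for a dense $S$ and any set $P$ of small parties,
$$Q(S)\le Q(S\cup P)\le Q(S)+m(P\setminus S).\tag{2}$$

For small $i$ and $S\subseteq M\setminus\{i\}$, let $u_i(S)$ be the value of $S$ when $i$ is deleted from the election. The voters of $i$ pass only to parties linked to $i$, so
$$v(S)\le u_i(S)\le v(S\cup\{i\}).\tag{3}$$

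**Step 1: $\Pi\ge d$.** Suppose otherwise. Then $\Pi<1/2$, and some party $j$ that is not small has $\mu_j=\Omega(d/k^2)$.

Let a small party $i$ move to $x_j$. Write $S=S_t\setminus\{i,j\}$. By (3), when $i$ is deleted, the expected marginal contribution of $j$ is at least
$$E[v(S\cup\{j\})-v(S\cup\{i\})]=I_j(t)-I_i(t).$$
Since $0\le I_j\le1$, we have $\int_0^1\min\{t,1-t\}I_j(t)\,dt\ge\mu_j^2/4$. By Lemma 5(a), the deviation yields at least $\mu_j^2/4-\mu_i$.

Equilibrium therefore requires $\mu_i\ge\mu_j^2/8$ for every small $i$. Summing gives $\Pi=\Omega(nd^2/k^4)$, which exceeds $d$. This is a contradiction.

**Step 2: Extreme values of $t$ contribute little.** Put $t_0=1/200$ and $t_1=1-3k/n$. I show that
$$\sum_{i\text{ small}}\int_{t_0}^{t_1}I_i(t)\,dt\ge\Pi-\frac d2\ge\frac\Pi2.\tag{4}$$

First, the contribution of $[0,t_0]$ is at most $E[v(S_{t_0})]$. Voters outside $[x_1,x_n]$ give $M$ a share $(1-W)/2\le1/3$. A coalition of positive value therefore needs at least $1/6$ from voters inside this interval. Each party receives at most $d$ from those voters. Thus, the inside share of $S_{t_0}$ has mean at most $t_0$ and variance at most $t_0d$. By Chebyshev's inequality,
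$$E[v(S_{t_0})]\le\frac{t_0d}{(1/6-t_0)^2}<\frac d4 .$$

Next, let $t\ge t_1$. Except with negligible probability, at most $6k$ parties are absent from $S_t$, and $S_t\setminus\{i\}$ is dense. By (2), every small $i$ then satisfies $tI_i(t)\le\Pr(\mathcal E)+\nu$, where
$$\mathcal E=\{\,1/2\le Q(S_t)\le1/2+\eta,\ \ |M\setminus S_t|\le6k\,\}.$$

To bound $\Pr(\mathcal E)$, fix a minimal connected set $H\subseteq M$ containing parties $1$ and $n$. An interval of length $\ell$ contains $O(1+\ell/d)$ members of $H$. On $\mathcal E$, let the largest component $G$ span $[a,b]$. If $b<x_n$, some member of $H$ in $(b,b+d]$ is absent, and similarly on the left. Each interior party holds at most $d$. There are three cases.

- *$a=x_1$ and $b=x_n$.* Then $G=S_t$, and the absent parties hold at least $1/12$. By Markov's inequality, this has probability at most $12s$.
- *$x_1<a$ and $b<x_n$.* Then $m(G)=b-a+O(kd)$, so two members of $H$ at distance $1/2+O(kd)$ are absent. There are $O(k/d)$ such pairs. The probability is $O(ks^2/d)=O(ks)$, since $s\le d$.
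- *$a=x_1$ and $b<x_n$, or the reverse.* Then $m(G)=b-x_1/2-\varphi+O(kd)$, where $\varphi$ is the share of the absent parties at $x_1$. This share takes one of at most $6k+1$ values. Hence, an absent member of $H$ lies in a fixed union of $6k+1$ intervals of length $O(kd)$. The probability is $O(k^2s)$.

Thus, $[t_1,1]$ contributes $O(nk^2(k/n)^2)+\nu=O(k^4/n)\le d/4$. Together with Step 1, this proves (4).

**Step 3: The deviation.** Let $z$ be a mainstream position nearest to the median voter. Let $z'\ge z$ be the first mainstream position that is followed by a gap longer than $d/k$. It exists because $1-x_n>d$. A party alone at $z'$ holds more than $d/(2k)>\eta$, so $z'$ remains occupied when a small party leaves.

Let a small party $i$ move to $z'+\varepsilon$. This preserves the cordon. Relative to the election without $i$, it takes a share $w>d/(2k)=4\omega$ from the parties at $z'$. For $S\subseteq M\setminus\{i\}$, let $\theta(S)$ be the fraction of those parties that belong to $S$, and put $\chi(S)=\mathbf 1\{\theta(S)\ge1/2\}$.

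*Claim.* If $S\subseteq M\setminus\{i\}$ is dense and $|Q(S)-1/2|\le\omega$, the deviator's marginal contribution to $S$ is at least
$$u_i(S)\chi(S)+(1-u_i(S))(1-\chi(S)).\tag{5}$$

To prove this, let $G$ be the largest component of $S$. Each extreme party holds more than $d/2>\omega$. Hence, the mainstream parties strictly on either side of $z$ hold less than $1/2-\omega$, and $G$ has members weakly on both sides of $z$.

Let $p$ be the largest position of $G$ not exceeding $z'$, and suppose that $p\le z'-d$. Then $p$ is the rightmost position of $G$, so $p\ge z$. By the choice of $z'$, the interval $(p,p+d]$ contains at least $k$ consecutive parties. None belongs to $S$, which contradicts density. Thus, $p>z'-d$. It follows that the deviator is linked to $G$, and that $G$ contains all members of $S$ at $z'$.

When $i$ is deleted, $G$ holds some $g\in[1/2-\omega,1/2+2\omega)$. All other components hold less than $1/2$, so $u_i(S)=q(g)$. After $i$ enters, $G$ holds at most $g-\theta w$, and $G\cup\{i\}$ holds at least $g+(1-\theta)w$.

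If $\theta\ge1/2$, the deviator raises the value from $0$ to at least $q(g)$. If $\theta<1/2$, it raises the value from at most $q(g)$ to $1$. This proves the claim.

**Step 4: Comparison at a fixed $t\in[t_0,t_1]$.** Let $J_i(t)$ be the expected marginal contribution of $i$ after its deviation. Since $\lceil k/s\rceil\le n/2$, we can partition the small parties into blocks $P$ with
$$\lceil k/s\rceil\le|P|<2\lceil k/s\rceil .$$
Fix a block. Let $X=|P\setminus S_t|$, whose mean $\lambda=s|P|$ lies in $[k,2k+1]$. Except with negligible probability, $|X-\lambda|\le t_0\lambda/5$ and $S_t\setminus\{i\}$ is dense for every $i$. On this event, the absent members of $P$, together with any one further member, hold at most $4k\eta=\omega$.

Define
$$R=S_t\setminus P,\qquad\pi=E[v(S_t)\mid R],\qquad Z=\min\{\pi,1-\pi\}.$$

First, I bound the current contributions using the standard covariance formula for total influence (see O'Donnell, 2014, Chapter 8). By independence,
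$$st\sum_{i\in P}I_i(t)=E[v(S_t)(\lambda-X)].$$
Conditional on $R$, the expectation of $v(S_t)(\lambda-X)$ equals that of $(1-v(S_t))(X-\lambda)$. It is therefore at most $(t_0\lambda/5)Z+\nu$. Dividing by $st$ gives
$$\sum_{i\in P}I_i(t)\le\frac{|P|}5E[Z]+\nu.\tag{6}$$

Second, I bound the contributions after deviation. Call $R$ *critical* if $1/2\le Q(R\cup P)\le1/2+\omega$. Outside a negligible event, (2) implies the following:

- If $R$ is not critical, then $v(S_t)=v(R\cup P)\in\{0,1\}$. Thus, noncritical $R$ contribute negligibly to $E[Z]$.
- If $R$ is critical, the Claim applies to $S_t\setminus\{i\}$ for every $i\in P$.

Both $u_i$ and $\chi$ are nondecreasing. By Harris's inequality, the conditional expectation of (5) given $R$ is at least $\min\{\bar u,1-\bar u\}$, where $\bar u=E[u_i(S_t\setminus\{i\})\mid R]$. By (3),
$$|\bar u-\pi|\le E[v(S_t\cup\{i\})-v(S_t\setminus\{i\})\mid R].$$
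Consequently, $J_i(t)\ge E[Z]-I_i(t)-\nu$ for every $i\in P$. Combining this with (6) yields
$$\sum_{i\in P}J_i(t)\ge4\sum_{i\in P}I_i(t)-\nu.$$

**Step 5: Conclusion.** Sum over the blocks and integrate over $[t_0,t_1]$. By (4), the deviation payoffs of the small parties sum to at least $2\Pi-\nu$. Since $\Pi\ge d\ge1/n$, this exceeds $\Pi$. Hence, some small party has a profitable deviation, a contradiction. ∎

### A.5 Proof of Proposition 4

**Part (ii).** If $h(z)<1/2$, then $m(M)<1/2$ for small $\rho$. If $\sigma(z)>1/2$, any party can win a majority alone by moving to a suitable $y\notin\{0,z,1\}$, and so obtain $1$. This is profitable for a party with the lowest mainstream payoff.

**Part (i).** By uniform continuity of $F$, choose $\rho$ so that every profile within $2\rho$ of $z$ has a cordon, satisfies $m(M)>1/2$, and has the following properties:

- **(F1)** If $W>0$, the parties at the two end positions together hold more than $1/2$.
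- **(F2)** If $W>0$, any mainstream coalition with no member at one of the two end positions holds less than $1/2$.
- **(F3)** A party that moves to any point where it has no mainstream link lies in a component holding less than $1/2$.

Property (F1) follows from $h(z)>1/2$. Properties (F2) and (F3) follow from $\sigma(z)<1/2$, where the terms $y=0$ and $y=1$ cover links to the extremes. By (F1), the conclusions of Lemma 2 hold, and so does (R). By (F2), when $M$ is connected, every cut party and every party alone at an end position has a veto.

*Necessity.* By Lemma 5(b), $M$ is connected. A party that is not a cut party can move just to the right of all other mainstream parties and obtain at least $1/n$. Cut parties obtain at least as much by Lemma 1(a). Thus, all obtain exactly $1/n$.

As in Step 1 of A.3, $x_2=x_n$ is impossible. The move of party 1 to $x_n+\varepsilon$ gives $\delta_{n-1}=d$ by (R). Party $n$ therefore has a veto, and the profile is unanimous. Next, apply (R) in turn to the moves of party 1 to $x_2-\varepsilon$, of party $n$ to $x_1-\varepsilon$, and of party $n$ to $x_{n-1}+\varepsilon$. These give $\delta_2=\delta_1=\delta_{n-2}=d$. If (C2) failed, the move of party $i+1$ to $x_i+d$ from A.3 would be profitable, because the deviator remains a cut party.

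*Sufficiency.* Under (C1) and (C2), the network on $M$ is a path, and the profile is unanimous by (F1) and (F2). By (F3), only deviations that retain a mainstream link matter, and these stay within $2\rho$ of $z$.

An inner party that fails to reconnect the bloc obtains zero by (F2). If it reconnects the bloc, the network is again a path, and it obtains $1/n$. The same holds if party 1 moves outside $[x_2,x_n]$. If party 1 moves inside this interval, Case 2(c) of A.3 applies, with (F1) and (F2) supplying its two claims about shares. Party $n$ is symmetric. ∎
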